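\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\paradot#1{\paragraph{#1.}}
\def\N{\mathbb{N}}
\def\D{\mathcal{D}}
\def\K{\mathcal{K}}
\def\C{\mathcal{C}}
\def\model{\mathit{mod}}
\def\mn{\mathsf{min}}

\begin{document}

\title{\bf Gaifman Probabilities on Sentences:\\
A Complete Tree Characterization and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prior on the sentences of higher-order logic is suitable for confirming universal hypotheses when it satisfies the Gaifman and Cournot conditions. Hutter, Lloyd, Ng and Uther characterized general and Cournot probabilities by labels on a binary tree, and left a complete tree characterization of Gaifman probabilities as an open problem. We solve this problem for every countable alphabet. Gaifman probabilities correspond one-to-one to flows on a countably branching tree. On the original binary tree they are characterized by one additional condition, which looks ahead an unbounded number of levels and is compatible with the Cournot condition. We then determine exactly when this look-ahead can be avoided: it can if and only if finitely many constants return individuals and the type of individuals occurs in none of their argument types. We also identify the oracles that compute a Cournot and Gaifman prior. For the alphabet of arithmetic they are those that enumerate every $\Sigma^1_1$ set, and no such prior confirms hypotheses at a hyperarithmetical rate. Finally, we show that these priors exist for uncountable alphabets as well.
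\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
higher-order logic; Gaifman condition; Cournot condition; tree characterization; separating model; confirmation; computability.
\end{quote}

\section{Introduction}

\paradot{Motivation}
An agent that has seen many instances of a general law, and no counterexample, should come to believe the law. Building on \cite{Gai64,GS82}, Hutter, Lloyd, Ng and Uther \cite{HLNU13} identified the priors on higher-order sentences that behave in this way. They are the priors that are \emph{Gaifman}, so that belief in an existential sentence is exhausted by belief in its instances, and \emph{Cournot}, so that no sentence with a suitable model is ruled out in advance.

The main characterization theorem of that paper \cite[Theorem~52]{HLNU13} builds a probability one sentence at a time by labeling a binary tree. Its conditions are necessary and sufficient for general and for Cournot probabilities. Its condition for Gaifman probabilities is only sufficient, and it conflicts with the Cournot condition. The priors of most interest are therefore reached only indirectly, as infinite mixtures. The authors name the missing characterization as a major open problem.

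\paradot{Main aim}
We answer the following question.
\begin{quote}
Which tree labelings give Gaifman probabilities, and how simple can the conditions on the labels be?
\end{quote}

\paradot{Summary of results}
Section~\ref{sec:logic} fixes the setting. Section~\ref{sec:tree} gives the complete characterization (Theorem~\ref{thm:tree}) in two forms. On a tree that branches according to the first witness of each existential sentence, the labeling rules of \cite{HLNU13} yield exactly the Gaifman probabilities. On the binary tree, for any enumeration of the sentences, the exact condition is that half the mass of each node eventually settles the first existential question still open there. Both forms also characterize the probabilities that are Cournot and Gaifman.

Section~\ref{sec:models} constructs the separating models needed later. Section~\ref{sec:local} uses them to classify all countable alphabets (Theorem~\ref{thm:local}). For an explicit class of \emph{tame} alphabets, the Gaifman condition can be checked at each node of the binary tree separately. For every other alphabet, no set of conditions that each involve finitely many labels characterizes it, and neither does a countable disjunction of such sets. This explains the infinite branching and the look-ahead in Theorem~\ref{thm:tree}.

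Section~\ref{sec:comp} determines the oracles that compute a Cournot and Gaifman prior (Theorems~\ref{thm:oracle} and~\ref{thm:arith}). Section~\ref{sec:large} removes the countability assumption from the existence theorem \cite[Theorem~40]{HLNU13}. Section~\ref{sec:disc} discusses earlier work and the origin of the methods.

\section{Logic and Probabilities on Sentences}\label{sec:logic}

We use the logic of \cite{HLNU13}, which is Church's simple type theory without a description operator, under Henkin semantics \cite{And02}. Types are built by $\to$ from $o$ (truth values) and $\imath$ (individuals). The logical constants are the equality signs, from which connectives and quantifiers are defined. An interpretation has non-empty domains $\D_\alpha$, where $\D_o$ has two elements and $\D_{\alpha\to\beta}$ is a set of functions from $\D_\alpha$ to $\D_\beta$. Equality denotes identity, and every term must have a denotation under every variable assignment. The domain $\D_{\alpha\to\beta}$ is \emph{full} if it contains all such functions. The logic is sound, complete and compact. Every term has a unique $\beta$-normal form, with the same denotation.

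\begin{definition}[kinds of types and constants]
Every type has the form $\alpha_1\to\cdots\to\alpha_r\to o$ or $\alpha_1\to\cdots\to\alpha_r\to\imath$ with $r\ge0$. We call it an \emph{$o$-type} or an \emph{$\imath$-type} respectively, and call the $\alpha_i$ its \emph{argument types}. A type is \emph{propositional} if $\imath$ does not occur in it. An \emph{$\imath$-constant} is a constant whose type is an $\imath$-type.
\end{definition}

A \emph{predicate} is a closed term $p$ of a type $\alpha\to o$, and $\exists p$ abbreviates $\exists x.(p\,x)$. A \emph{witness} for $p$ in an interpretation is a closed term $t$ for which $p\,t$ is true. An element of a domain is \emph{named} if some closed term denotes it.

\begin{definition}[separating, live, dead]
An interpretation is \emph{separating} if every predicate $p$ with $\exists p$ true has a witness. A sentence is \emph{live} if it has a separating model, and \emph{dead} otherwise.
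\end{definition}

Definition~12 of \cite{HLNU13} asks instead that closed terms $r,s$ denoting different functions differ at a named argument. The two versions agree: take $p=\lambda x.(r\,x\ne s\,x)$ in one direction, and $r=p$, $s=\lambda x.\bot$ in the other.

\begin{definition}[Gaifman and Cournot probability]
A \emph{probability} is a non-negative function $\mu$ on sentences that gives valid sentences the value $1$ and satisfies $\mu(\varphi\vee\psi)=\mu(\varphi)+\mu(\psi)$ whenever $\varphi\wedge\psi$ is unsatisfiable. It is \emph{Gaifman} if
\[
\mu(\exists p)=\sup_T\,\mu\Big(\bigvee_{t\in T}p\,t\Big)
\]
for every predicate $p$, where $T$ ranges over finite sets of closed terms of the right type. It is \emph{Cournot} if it is positive on all live sentences.
\end{definition}

This form of the Gaifman condition is \cite[Proposition~21]{HLNU13}. If there is no closed term of type $\imath$, the predicate $\lambda x_\imath.\top$ shows that there is no separating interpretation and no Gaifman probability. \emph{We therefore assume throughout that every alphabet has a closed term of type $\imath$.} Every type then has infinitely many closed terms. Alphabets are countable except in Section~\ref{sec:large}.

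Write $\model(\varphi)$ for the set of models of $\varphi$. We quote \cite[Proposition~31 and Corollary~34]{HLNU13}.

\begin{proposition}[probabilities on interpretations]\label{prop:star}
For each probability $\mu$ there is a unique countably additive probability $\mu^*$, on the $\sigma$-algebra generated by the sets $\model(\varphi)$, with $\mu^*(\model(\varphi))=\mu(\varphi)$. The separating interpretations form a measurable set, and $\mu$ is Gaifman iff this set has $\mu^*$-measure $1$. In particular, Gaifman probabilities vanish on dead sentences.
\end{proposition}

Suppose that $\D_{\alpha_1},\dots,\D_{\alpha_r}$ are finite and that each of their elements $d$ has a name $t_d$. Any relation $R$ on these domains is then named by its \emph{table}
\[
\lambda x_1\dots x_r.\bigvee_{(d_1,\dots,d_r)\in R}\ \bigwedge_{i=1}^r (x_i=t_{d_i}).
\]
Induction on types gives the following.

\begin{proposition}[tables]\label{prop:tables}\leavevmode
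\begin{enumerate}
\item A propositional type has the same finite domain in all interpretations, and each of its elements is named by one term in all of them.
\item If $\D_\imath$ is finite and all elements of $\imath$-types are named, then all elements are named, so the interpretation is separating.
\end{enumerate}
\end{proposition}

With a single individual, all $\imath$-types have one-element domains. Hence every alphabet has a separating interpretation with one individual.

\section{Tree Characterization}\label{sec:tree}

Consider a tree whose nodes carry sentences. A node is live or dead according to its sentence.

\begin{definition}[flow]
A \emph{flow} assigns labels $a_v\ge0$ to the nodes so that the root has label $1$, each label is the sum of the labels of its children, and nodes with unsatisfiable sentences have label $0$.
\end{definition}

These are conditions 2(a)--(d) of \cite[Theorem~52]{HLNU13}. Fix any enumeration $\varphi_1,\varphi_2,\dots$ of all sentences. In the \emph{binary tree}, the node $v\in\{0,1\}^n$ carries
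\[
\psi_v:=\bigwedge_{i\le n:\,v_i=1}\varphi_i\ \wedge\bigwedge_{i\le n:\,v_i=0}\neg\varphi_i .
\]
By parts 1, 2 and 5 of that theorem, $a_v=\mu(\psi_v)$ is a bijection between probabilities and flows on this tree, and $\mu$ is Cournot iff $a_v>0$ at all live nodes.

Now enumerate all predicates as $p_1,p_2,\dots$, and the closed terms of each type as $t_1,t_2,\dots$; the type will be clear from the context.

\begin{definition}[witness tree]
For $k,j\ge1$ put
\[
\theta_{k,0}:=\neg\exists p_k,\qquad
\theta_{k,j}:=(p_k\,t_j)\wedge\bigwedge_{i<j}\neg(p_k\,t_i).
\]
The nodes of the \emph{witness tree} are the finite sequences $\sigma$ over $\N=\{0,1,\dots\}$. The node $\sigma$ carries $\theta_\sigma:=\bigwedge_{k\le|\sigma|}\theta_{k,\sigma_k}$.
\end{definition}

\begin{definition}[rank of a binary node]
A node $v$ of the binary tree \emph{settles} $k$ if, for some $i\le|v|$, either $v_i=0$ and $\varphi_i$ is $\exists p_k$, or $v_i=1$ and $\varphi_i$ has the form $p_k\,t$. Its \emph{rank} $\rho(v)$ is the least $k\ge1$ that it does not settle.
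\end{definition}

The rank is finite, is read off syntactically, and never decreases along a branch.

\begin{theorem}[tree characterization of Gaifman probabilities]\label{thm:tree}\leavevmode
\begin{enumerate}
\item The equations $a_\sigma=\mu(\theta_\sigma)$ define a bijection between Gaifman probabilities and flows on the witness tree. Such a $\mu$ is Cournot iff $a_\sigma>0$ at every live node.
\item Choose at each live node of the witness tree an arbitrary strictly positive distribution on its live children, and multiply along branches. This produces every Cournot and Gaifman probability exactly once, and nothing else.
\item A flow $a$ on the binary tree belongs to a Gaifman probability iff for every node $v$ there is a level $m\ge|v|$ with
\begin{equation}\label{eq:half}
\sum\big\{a_u:\ u\text{ extends }v,\ |u|=m,\ \rho(u)>\rho(v)\big\}\ \ge\ \tfrac12\,a_v .
\end{equation}
It belongs to a Cournot and Gaifman probability iff, in addition, $a_v>0$ at every live node.
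\end{enumerate}
\end{theorem}

Item 4 of \cite[Theorem~52]{HLNU13} sends all the mass that needs a witness to a single witness at the next level. Condition \eqref{eq:half} asks only for half the mass, and allows finitely many witnesses and a finite delay. This leaves room for positive mass on every live node.

\begin{proof}
{\bf 1.} For fixed $k$ the sentences $\theta_{k,j}$ are pairwise disjoint. An interpretation is separating iff it satisfies one of them for each $k$. For a sentence $\varphi$, let $k(\varphi)$ be the index of the predicate $\lambda x_\imath.\varphi$. Then $\theta_{k(\varphi),1}$ is equivalent to $\varphi$.

Let $\mu$ be Gaifman. Proposition~\ref{prop:star} gives $\mu(\chi)=\sum_j\mu(\chi\wedge\theta_{k,j})$ for all $\chi$ and $k$. Taking $\chi=\theta_\sigma$ shows that $a$ is a flow. Applying the identity for $k=1,\dots,k(\varphi)$ gives
\begin{equation}\label{eq:recover}
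\mu(\varphi)=\sum\big\{a_\sigma:\ |\sigma|=k(\varphi),\ \sigma_{k(\varphi)}=1\big\}.
\end{equation}
So the flow determines $\mu$.

Conversely, a flow $a$ defines, by Kolmogorov's extension theorem, a random infinite branch $w$ that extends each $\sigma$ with probability $a_\sigma$. Almost surely all nodes on $w$ have positive labels and hence satisfiable sentences. By compactness these sentences have a common model $I_w$, which is separating. The sentence $\varphi$ holds in $I_w$ iff $w_{k(\varphi)}=1$, so
$\mu(\varphi):=\Pr[I_w\models\varphi]$ is well defined. It is a probability, and $\mu(\theta_\sigma)=a_\sigma$. Since $I_w$ is separating, the events $I_w\models\bigvee_{i\le n}p\,t_i$ increase to the event $I_w\models\exists p$. Hence $\mu$ is Gaifman.

A Cournot probability is positive at live nodes by definition. For the converse, let $\varphi$ have a separating model. That model satisfies $\theta_\sigma$ for some $\sigma$ occurring in \eqref{eq:recover}. This node is live, so $\mu(\varphi)\ge a_\sigma>0$.

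{\bf 2.} By Part 1 and Proposition~\ref{prop:star}, the flows in question are those that are positive exactly at the live nodes. The root is live, every live node has a live child, and children of dead nodes are dead. The distributions are the ratios $a_{\sigma j}/a_\sigma$.

{\bf 3.} Let $\mu$ be the probability with flow $a$. For an interpretation $I$, let $v_n(I)$ be the node of level $n$ whose sentence holds in $I$. Since all sentences are enumerated, $I$ is separating iff $\rho(v_n(I))\to\infty$. If $\mu$ is Gaifman, this holds $\mu^*$-almost surely. The sum in \eqref{eq:half} then tends to $a_v$ as $m\to\infty$.

Now assume \eqref{eq:half} for all $v$, and fix $k$. Let $B_n$ be the set of $I$ with $\rho(v_n(I))=k$, and $B$ the set of $I$ for which this holds for all large $n$. Ranks are monotone, so the indicator of $B_n$ converges pointwise to that of $B$. A branch through a node of rank greater than $k$ is not in $B$. Hence \eqref{eq:half} gives $\mu^*(\model(\psi_v)\cap B)\le a_v/2$ for each $v$ of rank $k$. Summing over such nodes of level $n$,
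\[
\mu^*(B_n\cap B)\le\tfrac12\mu^*(B_n).
\]
In the limit $\mu^*(B)\le\frac12\mu^*(B)$, so $\mu^*(B)=0$. Every non-separating interpretation lies in $B$ for some $k$, and therefore $\mu$ is Gaifman. The last assertion follows from the criterion for Cournot probabilities quoted above.
\end{proof}

Part 3 yields a construction that fixes finitely many labels at a time and never gets stuck.

\begin{definition}[position]
A \emph{position} of depth $n$ labels levels $0,\dots,n$ of the binary tree, obeys the flow conditions there, and is positive exactly at the live nodes. A position $b$ \emph{advances} a position $a$ if it properly extends $a$ and satisfies \eqref{eq:half} for every node of $a$, with $m$ at most the depth of $b$.
\end{definition}

Let $a$ be a position of depth $n$, and let $\nu$ be a probability that is positive exactly on the live sentences. As in \cite[Proposition~57]{HLNU13}, rescale $\nu$ to
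\begin{equation}\label{eq:rescale}
\nu_a(\varphi):=\sum_{|v|=n,\ v\text{ live}}a_v\,\frac{\nu(\varphi\wedge\psi_v)}{\nu(\psi_v)} .
\end{equation}
The flow of $\nu_a$ extends $a$, and $\nu_a^*$ has the same null sets as $\nu^*$. So $\nu_a$ is also positive exactly on the live sentences, and it is Gaifman iff $\nu$ is.

\begin{corollary}[stepwise construction]\label{cor:step}
Every position can be advanced. The unions of infinite sequences of positions, each advancing the previous one, are exactly the flows of Cournot and Gaifman probabilities.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:tree}.3, such a union is Cournot and Gaifman, and each initial segment of a Cournot and Gaifman flow is advanced by a deeper one. To advance a given position $a$, apply this to $\xi_a$, where $\xi$ is any probability from Theorem~\ref{thm:tree}.2.
\end{proof}

\section{Construction of Separating Models}\label{sec:models}

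To show that Theorem~\ref{thm:tree} cannot be simplified, we need separating models over a prescribed alphabet. Adding Henkin constants is not allowed, and the obvious candidates can fail.

\begin{example}[the full model of arithmetic is not separating]
Let the non-logical constants be $0$ and $S$. Over $\N$, each closed term of type $\imath\to\imath$ denotes a constant function or a shift. If all domains are full, some $g$ has $g\,0=1$ and $g\,1=0$, but no closed term is a witness.
\end{example}

We remedy this by keeping only the named functions at $\imath$-types. Call an alphabet \emph{plain} if every argument type of every $\imath$-constant is $\imath$. Constants of $o$-types are unrestricted. Over a plain alphabet, a closed normal term of type $\imath$ is a ground first-order term in the $\imath$-constants.

\begin{proposition}[thin interpretations]\label{prop:thin}
Let the alphabet be plain. Let $A$ be an algebra for its $\imath$-constants in which every element is the value of a ground term. Then $A$ extends to an interpretation $I(A)$ with $\D_\imath=A$, in which the domains of $o$-types are full and all elements of $\imath$-types are named. If $A$ is finite, $I(A)$ is separating.
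\end{proposition}

\begin{proof}
We define $\D_\alpha$ together with a relation $t\Vdash d$ between closed terms of type $\alpha$ and elements of $\D_\alpha$. At type $o$ the relation always holds. At type $\imath$ it holds iff the normal form of $t$ has value $d$ in $A$. For any function $f:\D_\beta\to\D_\gamma$, let
\[
t\Vdash f\quad\text{iff}\quad t\,u\Vdash f(d)\text{ whenever }u\Vdash d,
\]
and let $\D_{\beta\to\gamma}$ consist of the $f$ with $t\Vdash f$ for some $t$.

Induction on types shows four things. Convertible terms are related to the same elements. Domains contain the constant functions and so are non-empty. At $o$-types the relation always holds and domains are full. At $\imath$-types each term is related to at most one element; here one uses that every argument $d$ is related to some $u$.

Interpret the $\imath$-constants by their curried operations, and the non-logical constants of $o$-types as identically false. Each constant is then related to its value. For $o$-types, including equality, this is automatic. For an $\imath$-constant $c$, downward induction on $i$ shows that $c\,u_1\dots u_i\Vdash c^A(d_1,\dots,d_i,\cdot)$ whenever $u_j\Vdash d_j$ for all $j\le i$.

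Let $e$ be a variable assignment and $\tau$ a substitution of closed terms with $\tau(x)\Vdash e(x)$ for all $x$. We claim that every term $s$ has a denotation under $e$, and that $s\tau$ is related to it. Variables, constants and applications are immediate. For $\lambda x.s$, apply the induction hypothesis to $e[x\mapsto d]$ and $\tau[x\mapsto u]$, for all $u\Vdash d$. By $\beta$-conversion, $(\lambda x.s)\tau$ is related to the resulting function of $d$, which therefore belongs to the domain. This proves the claim.

So we have an interpretation in which every closed term is related to its denotation. By uniqueness, an element of an $\imath$-type is named by any term related to it. The finite case follows from Proposition~\ref{prop:tables}.2.
\end{proof}

A \emph{translation} of an alphabet $\Sigma$ into an alphabet $\Sigma_0$ maps each non-logical constant of $\Sigma$ to a closed $\Sigma_0$-term of the same type. It turns a $\Sigma_0$-interpretation $I$ into a $\Sigma$-interpretation $I'$ with the same domains.

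\begin{proposition}[change of alphabet]\label{prop:transfer}
If $I$ is separating and the value of each constant of $\Sigma_0$ is named in $I'$, then $I'$ is separating.
\end{proposition}

\begin{proof}
Both interpretations name the same elements. Being separating means that every named non-empty set has a named member.
\end{proof}

For infinite models we obtain witnesses from definable well-orders. Notation and standard facts on constructibility and forcing are as in \cite{Jec03}. In particular, $H(\kappa^+)$ consists of the sets of hereditary size at most $\kappa$. A well-order of $H(\kappa^+)$ is \emph{lightface} if it is definable over $(H(\kappa^+),\in)$ without parameters. In G\"odel's $L$, the canonical well-order is lightface for every infinite $\kappa$. We also use the following result.

\begin{theorem}[Asper\'o, Holy and L\"ucke \cite{AHL15}]\label{thm:AHL}
If $\kappa$ is uncountable and $\kappa^{<\kappa}=\kappa$, then some ${<}\kappa$-directed closed forcing with the $\kappa^+$-chain condition forces that $H(\kappa^+)$ has a lightface well-order.
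\end{theorem}

\begin{proposition}[definable well-orders]\label{prop:wo}
Let $I$ have $\D_\imath=\N$, with the usual order definable, and full domains at all $o$-types. Let $m$ be sufficiently large in terms of the type $\alpha$, and let $\kappa=|V_{\omega+m}|^+$. If $H(\kappa^+)$ has a lightface well-order, then some formula defines a well-order of $\D_\alpha$ in $I$.
\end{proposition}

\begin{proof}
This is the usual coding of sets in higher-order arithmetic. Put $\pi_0=\imath$ and $\pi_{j+1}=\pi_j\to o$, so that $\D_{\pi_j}$ is the $j$-th iterated power set of $\N$. Arithmetic and pairing are definable as relations. Coding functions by their graphs gives, by induction on $\alpha$, a definable injection of $\D_\alpha$ into some $\D_{\pi_j}$. Take $m>j$.

Ackermann's bijection between $\N$ and $V_\omega$ identifies each $\D_{\pi_i}$ with $V_{\omega+i}$, with membership definable. The members of $H(\kappa^+)$ are coded by pointed, well-founded, extensional relations on subsets of $V_{\omega+m+1}$ of size at most $\kappa$. Quantifiers over higher $o$-types express being a code, equality and membership of coded sets, and being a code of a given element of $\D_{\pi_j}$. So the definition of the well-order translates into a formula. Restrict it to $\D_{\pi_j}$ and pull it back to $\D_\alpha$.
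\end{proof}

If a formula $\delta(y)$ defines a single element of an $o$-type, then
\begin{equation}\label{eq:name}
\lambda\bar x.\,\exists y.(\delta(y)\wedge y\,\bar x)
\end{equation}
names it. Here $\bar x$ is a complete list of arguments.

The next alphabet is the hardest case of the classification. Its constant can select the least element of any set of numbers, so we look for unbounded witnesses at a higher type.

\begin{proposition}[unbounded witnesses with a selection operator]\label{prop:min}
Let the only non-logical constant be $\mn$, of type $(\imath\to o)\to\imath$. There is a predicate $p$ such that $\exists p\wedge\bigwedge_{t\in T}\neg(p\,t)$ is live for every finite set $T$ of closed terms of the right type.
\end{proposition}

\begin{proof}
By reflection, take a countable transitive model $M$ of a large finite fragment of $\mathrm{ZFC}+V{=}L$. All models of set theory below are set-generic extensions of $M$, so one fragment suffices for all steps. For such a model $N$, let $F(N)$ be the interpretation over $\N$ whose domains are full in the sense of $N$. In it $\mn$ denotes the minimum, with $\mn\,\emptyset=0$. The order of $\N$ is definable from $\mn$.

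Let $N_0=M[g]$ for a Cohen real $g$. Let $p$, of type $(\imath\to o)\to o$, say that its argument is not constructible. This is expressible in second-order arithmetic, and $g$ makes $\exists p$ true in $F(N_0)$. A closed term of type $\imath\to o$ denotes a real that is ordinal definable in $N_0$. Cohen forcing is weakly homogeneous, so this real lies in $M$. Hence the sentence $\varphi$ in the statement holds in $F(N_0)$, for any given $T$. It remains to find a separating model of $\varphi$.

List the types as $\alpha_0,\alpha_1,\dots$. We build models $N_0\subseteq N_1\subseteq\cdots$, integers $m_0<m_1<\cdots$ and formulas $W_0,W_1,\dots$. Given $N_k$, choose $m_k$ large enough for Proposition~\ref{prop:wo} at $\alpha_k$. Choose it also so that $V_{\omega+m_k}$ contains the domains of $\alpha_0,\dots,\alpha_k$ and of all types occurring in $\varphi,W_0,\dots,W_{k-1}$. In $N_k$ let $\kappa=|V_{\omega+m_k}|^+$. Add a Cohen subset of $\kappa$, which forces $\kappa^{<\kappa}=\kappa$, and then apply Theorem~\ref{thm:AHL}. Call the result $N_{k+1}$.

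Both forcings are ${<}\kappa$-closed. They therefore leave $V_{\omega+m_k}$ unchanged, and $\kappa$ remains the successor of its cardinality. By Proposition~\ref{prop:wo} inside $N_{k+1}$, some formula $W_k$ well-orders $\D_{\alpha_k}$ in $F(N_{k+1})$.

Each domain of $F(N_k)$ is constant for large $k$. Let $J$ have these eventual domains and the same $\mn$. A term involves only finitely many types, so it has in $J$ the denotation that it has in $F(N_k)$ for all large $k$. Thus $J$ is an interpretation. By the choice of the $m_k$, it satisfies $\varphi$, and each $W_k$ well-orders its domain $\D_{\alpha_k}$.

If $\exists q$ holds in $J$, the least element satisfying $q$ is defined by a formula $\delta(y)$. At an $o$-type it is named by \eqref{eq:name}. At an $\imath$-type it is named by
$\lambda\bar x.\,\mn\,(\lambda z.\exists y.(\delta(y)\wedge y\,\bar x=z))$.
So $J$ is separating.
\end{proof}

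\section{Local Characterizations}\label{sec:local}

Each condition in \cite[Theorem~52]{HLNU13} involves finitely many labels. We now determine when conditions of this kind can capture the Gaifman probabilities.

\begin{definition}[local class]
A class $\C$ of probabilities is \emph{local} if for every probability $\mu\notin\C$ there is a finite set of sentences on which $\mu$ agrees with no member of $\C$.
\end{definition}

Any family of conditions, each involving finitely many labels, defines a local class. The enumeration of sentences is arbitrary, and the conditions need not be linear, continuous or decidable.

\begin{definition}[tame alphabet]
An alphabet is \emph{tame} if it has finitely many $\imath$-constants and all their argument types are propositional.
\end{definition}

The Monty Hall alphabet of \cite{HLNU13} is tame. An alphabet with a successor symbol, with infinitely many individual constants, or with a constant of type $(\imath\to o)\to\imath$ is not.

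\begin{theorem}[classification of alphabets]\label{thm:local}
For a countable alphabet the following are equivalent.
\begin{enumerate}
\item The alphabet is tame.
\item For each predicate $p$ there is a finite set of closed terms that contains a witness for $p$ in every separating model of $\exists p$.
\item A flow on the binary tree belongs to a Gaifman probability iff it vanishes at all dead nodes.
\item There are local classes $\C_1,\C_2,\dots$ of Gaifman probabilities whose union contains every Cournot and Gaifman probability.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf 1 implies 2.}
A closed normal term of type $\imath$ is an $\imath$-constant applied to arguments of propositional types. Let $T_\imath$ be the finite set of such terms whose arguments are the fixed names from Proposition~\ref{prop:tables}.1. Then $\lambda x.\bigwedge_{t\in T_\imath}(x\ne t)$ never has a witness. So in a separating interpretation $T_\imath$ names every individual, and all domains are finite. The same argument, applied to names of the finitely many named elements of any domain, shows that all elements are named.

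Sort the separating interpretations into finitely many classes, according to the equations that hold between members of $T_\imath$. Fix a class $\K$. After renaming individuals, its members have the same $\D_\imath$ and the same values for all $\imath$-constants. Call a type \emph{good} if its domain is the same throughout $\K$ and each element is named by a single term throughout $\K$. It suffices to show that all types are good, for we can then collect the finitely many names from the finitely many classes.

The type $\imath$ and the propositional types are good. Suppose that all proper subexpressions of a type $\alpha$ are good. If $\alpha$ is an $o$-type, tables show that it is good. So let $\alpha$ be an $\imath$-type. Let $\Gamma$ consist of $\imath$, the propositional types and the proper subexpressions of $\alpha$. This set of good types is closed under subexpressions. Fix $I\in\K$.

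\emph{Claim.} Let $u$ be a normal term whose type, and the types of whose free variables, lie in $\Gamma$. There is a term $u'$ with no further free variables whose value in every member of $\K$ equals the value of $u$ in $I$, under each assignment to those variables.

We use induction on $u$. If $u$ has an $o$-type, then its value in $I$, as a function of its free variables and its arguments, is a relation on good types. Let $u'$ be the table of this relation applied to the free variables. Now let $u$ have an $\imath$-type. If $u=\lambda y.s$, take $\lambda y.s'$. Otherwise $u=h\,u_1\dots u_r$, where $h$ is a variable or an $\imath$-constant. The types of the $u_i$ are subexpressions of the type of the variable, or propositional, and so lie in $\Gamma$. Take $h\,u_1'\dots u_r'$. This proves the claim.

Let $f\in\D_\alpha$ be named in $I$ by $t$, and let $u$ be the normal form of the term $t\,\bar x$ of type $\imath$. Then $\lambda\bar x.u'$ names $f$ throughout $\K$. As $I$ and $f$ were arbitrary, $\alpha$ is good.

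{\bf 2 implies 3.}
Gaifman flows vanish at dead nodes by Proposition~\ref{prop:star}. Conversely, let the flow of $\mu$ vanish at dead nodes. A dead sentence is equivalent to a finite disjunction of sentences of dead nodes, so it has probability $0$. If $T$ is the set given by 2, then $\exists p\wedge\neg\bigvee_{t\in T}p\,t$ is dead. Hence $\mu(\exists p)=\mu(\bigvee_{t\in T}p\,t)$.

{\bf 3 implies 4.}
The Gaifman probabilities themselves form a local class.

{\bf 4 implies 2.}
Suppose that 2 fails for $p$. Consider the set consisting of $\exists p$, all sentences $\neg(p\,t_i)$, and the negations of all dead sentences. Each finite subset holds in some separating interpretation. By compactness the whole set has a model $J$. Let $\nu$ be the average of the $0$--$1$ probability given by truth in $J$ and a Cournot and Gaifman probability. Then $\nu$ is positive exactly on the live sentences. It is not Gaifman, since $\nu(\exists p)-\nu(\bigvee_{t\in T}p\,t)\ge\frac12$ for all finite $T$.

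Given local classes $\C_i$ of Gaifman probabilities, start from the position of depth $0$. At stage $i$, let $a$ be the current position. The probability $\nu_a$ of \eqref{eq:rescale} is not Gaifman and so is not in $\C_i$. By locality, some initial segment of its flow is a position that extends $a$ and is extended by no member of $\C_i$. Advance that position and go to the next stage. By Corollary~\ref{cor:step}, the union is the flow of a Cournot and Gaifman probability. It lies in no $\C_i$, so 4 fails.

{\bf 2 implies 1.}
Let the alphabet $\Sigma$ not be tame. One of the following three cases applies. In each we translate $\Sigma$ into a small alphabet $\Sigma_0$, sending the non-logical constants of $o$-types to $\lambda\bar x.\bot$, and find a predicate that violates 2.

\emph{Case A: there are infinitely many $\imath$-constants $c_1,c_2,\dots$.}
Let $\Sigma_0$ have two individual constants $0$ and $1$, and take the thin interpretation with two individuals. For $n\ge2$, translate $c_n$ to $\lambda\bar x.1$ and every other $c_i$ to $\lambda\bar x.0$. Both individuals remain named, so the resulting $\Sigma$-interpretation $I_n$ is separating by Propositions~\ref{prop:thin} and~\ref{prop:transfer}. Let $t_0$ be $c_1$ applied to closed arguments, and let $p=\lambda x.(x\ne t_0)$. Then $\exists p$ holds in $I_n$. A closed term is a witness in $I_n$ only if the head of its normal form is $c_n$. No finite set serves for all $n$.

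\emph{Case B: the $i$-th argument type of some $\imath$-constant $c$ is an $\imath$-type.}
Let $\Sigma_0$ have $0$ and $S$, and take the thin interpretation over the integers modulo $n$. Translate $c$ to $\lambda\bar x.S\,(x_i\,\bar z)$, with fixed closed arguments $\bar z$, and every other $\imath$-constant to $\lambda\bar x.0$. With arbitrary closed $\Sigma$-terms $u_j$ in the other places,
\[
s:=\lambda y.\,c\,u_1\dots u_{i-1}\,(\lambda\bar w.y)\,u_{i+1}\dots u_r
\]
names the successor function. Iterating $s$ on any closed term names $0$. So the $\Sigma$-interpretation is separating. The translation of a closed term $t$ of type $\imath$ has a normal form $S^{m(t)}0$, where $m(t)$ does not depend on $n$. Choose $t_0$ with $m(t_0)$ minimal, and let $p=\lambda x.(s\,x=t_0)$. Then $\exists p$ holds, and $t$ is a witness iff $n$ divides the positive integer $m(t)+1-m(t_0)$. Every finite set fails for large $n$.

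\emph{Case C: the $i$-th argument type $\beta$ of some $\imath$-constant $c$ is an $o$-type in which $\imath$ occurs.}
For each type $\gamma$ in which $\imath$ occurs, there is a closed term $j_\gamma$ of type $\imath\to\gamma$, without non-logical constants, that always denotes an injection. Let $j_\imath$ be the identity. For $\gamma=\gamma_1\to\gamma_2$ let
\[
j_\gamma\,x=\begin{cases}
\lambda y.\,j_{\gamma_2}x&\text{if $\imath$ occurs in $\gamma_2$,}\\
\lambda y\,\bar z.\,(y=j_{\gamma_1}x)&\text{otherwise.}
\end{cases}
\]
Now $\imath$ occurs in some argument type $\gamma$ of $\beta$, say the $l$-th. The term
$e:=\lambda X\,\bar y.\,\exists x.(X\,x\wedge y_l=j_\gamma x)$
always denotes an injection of $\D_{\imath\to o}$ into $\D_\beta$.

Let $\Sigma_0$ be the alphabet of Proposition~\ref{prop:min}. Translate $c$ to
\[
\lambda\bar x.\,\mn\,\big(\lambda z.\exists X.(x_i=e\,X\wedge X\,z)\big),
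\]
and every other $\imath$-constant to $\lambda\bar x.\,\mn\,(\lambda z.\bot)$. For any $\Sigma_0$-interpretation, the $\Sigma$-term $\lambda X.\,c\,u_1\dots u_{i-1}\,(e\,X)\,u_{i+1}\dots u_r$ then names the value of $\mn$. Let $p'$ be the predicate $p$ of Proposition~\ref{prop:min} with this term in place of $\mn$. Given a finite set $T$ of closed $\Sigma$-terms, apply Proposition~\ref{prop:min} to their translations, and then Proposition~\ref{prop:transfer}. This gives a separating model of $\exists p'$ in which $T$ contains no witness.
\end{proof}

\section{Computability of Priors}\label{sec:comp}

In this section the alphabet, with its types, and all enumerations are computable. An oracle $Z\subseteq\N$ \emph{computes} $\mu$ if some algorithm with oracle $Z$ finds $\mu(\varphi)$ to any requested rational accuracy, uniformly in $\varphi$. We write c.e.\ for computably enumerable.

\begin{theorem}[oracles for Cournot and Gaifman priors]\label{thm:oracle}
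An oracle $Z$ computes some Cournot and Gaifman probability iff the set of live sentences is c.e.\ in $Z$.
\end{theorem}

\begin{proof}
For such a probability, $\varphi$ is live iff $\mu(\varphi)>0$, which is c.e.\ in any oracle computing $\mu$.

Conversely, let the live sentences be c.e.\ in $Z$. For each live node of the witness tree, $Z$ uniformly lists its live children in an infinite sequence, with repetitions allowed. Move to the $i$-th entry with probability $2^{-i}$, for $i\ge1$. By Theorem~\ref{thm:tree}.2 this defines a Cournot and Gaifman probability. To evaluate \eqref{eq:recover}, follow only the first $n$ entries at each of the $k(\varphi)$ steps. The omitted mass is at most $k(\varphi)2^{-n}$.
\end{proof}

Every universal hypothesis is equivalent to some $\neg\exists p_k$. We measure how many instances are needed to confirm it.

\begin{definition}[confirmation bound]
A function $h:\N^2\to\N$ is a \emph{confirmation bound} for a Cournot probability $\mu$ if, for all $l$ and all $k$ with $\neg\exists p_k$ live,
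\[
\mu\Big(\neg\exists p_k\ \Big|\ \bigwedge_{i\le h(k,l)}\neg(p_k\,t_i)\Big)\ \ge\ 1-2^{-l}.
\]
\end{definition}

Every Cournot and Gaifman probability has a confirmation bound \cite[Theorem~27]{HLNU13}. The next theorem covers the alphabet of arithmetic, with any further predicates such as the one for black ravens.

\begin{theorem}[complexity of priors and of confirmation]\label{thm:arith}
Let the alphabet be plain and have an $\imath$-constant with at least one argument.
\begin{enumerate}
\item The set of live sentences is $\Sigma^1_1$-complete.
\item An oracle computes a Cournot and Gaifman probability iff every $\Sigma^1_1$ subset of $\N$ is c.e.\ in it. No hyperarithmetical oracle does so.
\item No Cournot and Gaifman probability, whatever its own complexity, has a hyperarithmetical confirmation bound.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf 1.} A sentence $\varphi$ is live iff the witness tree has a branch $w$ with $w_{k(\varphi)}=1$ all of whose nodes are satisfiable. Satisfiability is $\Pi^0_1$ by completeness, so this condition is $\Sigma^1_1$.

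For hardness, fix a constant $0$ of type $\imath$, which exists because there is a ground term. Let $S=\lambda x.\,c\,x\dots x$ for an $\imath$-constant $c$ of positive arity. In any model of the Peano axioms for $0$ and $S$, with induction over $\imath\to o$, addition, multiplication and order are definable as relations and satisfy first-order Peano arithmetic. Let $\eta$ be the conjunction of these axioms with
\begin{gather}
\forall g\,\forall x.\ g\,x\le g\,0+x,\label{eq:slow}\\
\forall n\,\exists F\,\forall k\,\exists g.\ (g\,0=k\ \wedge\ F\,g=n\cdot k),\label{eq:mult}
\end{gather}
where $g$ has type $\imath\to\imath$ and $F$ has type $(\imath\to\imath)\to\imath$.

\emph{A separating model of $\eta$.}
Make $\N$ an algebra by giving individual constants the value $0$ and all other $\imath$-constants the operation $(x_1,\dots,x_r)\mapsto x_1+1$. Let $I$ be its thin interpretation, constructed inside $L$. By Proposition~\ref{prop:wo}, every domain has a definable well-order, so every non-empty named set has a definable member. This member is named, by \eqref{eq:name} at $o$-types and by Proposition~\ref{prop:thin} at $\imath$-types. Hence $I$ is a separating interpretation, and this fact is absolute. The members of $\D_{\imath\to\imath}$ are named, so they are constant functions or shifts, which gives \eqref{eq:slow}. For \eqref{eq:mult} take $F=\lambda g.\,g^n0$ and $g=\lambda x.S^kx$.

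\emph{In any separating model of $\eta$, every named individual is standard.}
Here standard means denoted by a numeral $S^m0$. Let $n$ be named. Then \eqref{eq:mult} has a closed witness $F$ for this $n$. The normal form of $F\,g$ is a first-order term in $g$ and the $\imath$-constants. Applying \eqref{eq:slow} to one argument at a time, each $\imath$-constant $d$ satisfies
\[
d\,x_1\dots x_r\ \le\ d\,0\dots0+x_1+\dots+x_r .
\]
By this inequality and \eqref{eq:slow}, induction on the term gives an individual $b$ and a standard $m$ such that $F\,g\le b+m\cdot(g\,0)$ for all $g$. Taking $k=b+1$ in \eqref{eq:mult} gives $nk\le b+mk<(m+1)k$. So $n\le m$, and $n$ is standard.

\emph{The reduction.}
Every $\Sigma^1_1$ set has the form $\{e: U_e\text{ has an infinite path}\}$ for uniformly primitive recursive trees $U_e\subseteq\N^{<\omega}$. Let $\chi_e$ say that $\eta$ holds and that some $X$ of type $\imath\to\imath\to o$ is the graph of a total function all of whose initial segments lie in $U_e$.

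If $U_e$ has a path, it has one in $L$, by absoluteness of well-foundedness. Then $\chi_e$ holds in $I$. Conversely, take a separating model of $\chi_e$ and a closed witness $X$. Its value at each numeral is named, because the model is separating, and hence is standard. These values form a function on $\N$. Primitive recursive relations are evaluated correctly on standard arguments, so this function is a path through $U_e$. Thus $\chi_e$ is live iff $U_e$ has a path.

{\bf 2.} This follows from Part 1 and Theorem~\ref{thm:oracle}, since a $\Sigma^1_1$-complete set is not arithmetical in any hyperarithmetical set.

{\bf 3.} Let $h$ be a confirmation bound for a Cournot and Gaifman $\mu$. Both $\eta$ and $\neg\eta$ are live, the latter by the model with one individual. For a predicate $p$, put $p^+=\lambda x.(p\,x\wedge\eta)$ and $p^-=\lambda x.(p\,x\wedge\neg\eta)$. Both $\neg\exists p^+$ and $\neg\exists p^-$ are live. So from $h$ we can compute an $n$ with $\mu(\exists p^\pm\wedge\bigwedge_{i\le n}\neg(p^\pm t_i))\le2^{-l-1}$ for both signs. Adding the two inequalities gives an $h$-computable function $h'$ with
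\begin{equation}\label{eq:rate}
\mu\Big(\exists p_k\wedge\bigwedge_{i\le h'(k,l)}\neg(p_k\,t_i)\Big)\le2^{-l}\qquad\text{for all }k,l.
\end{equation}
Every probability satisfying \eqref{eq:rate} is Gaifman, and one of them is Cournot. Hence $\varphi$ is live iff, for some $j$, there is a probability that satisfies \eqref{eq:rate} and gives $\varphi$ a value at least $2^{-j}$.

For fixed $\varphi$ and $j$, these requirements and the probability axioms form a system of non-strict rational linear constraints that is c.e.\ in $h$. Each constraint involves finitely many unknowns in $[0,1]$. By compactness of the product space, the system is unsolvable iff a finite part is, and that is c.e.\ in $h$. So the set of live sentences is $\Sigma^0_2$ in $h$. By Part 1, $h$ is not hyperarithmetical.
\end{proof}

\section{Existence for Arbitrary Alphabets}\label{sec:large}

The trees need a countable alphabet, but the existence of priors does not. Let $G$ be the group of type-preserving permutations of the non-logical constants. It acts on sentences by renaming.

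\begin{theorem}[Cournot and Gaifman probability, any cardinality]
Every alphabet with a closed term of type $\imath$ has a $G$-invariant probability that is Cournot and Gaifman.
\end{theorem}

\begin{proof}
Call a type \emph{large} if there are infinitely many constants of that type, and \emph{small} otherwise. Let $\varphi$ have a separating model $I$. Start with the constants of $\varphi$, of one closed term of type $\imath$, and of all small types. Closing under witnesses countably often gives a countable subalphabet $\Sigma_0$ over which $I$ is still separating. Let $E_\alpha$ be the countable non-empty set of elements of $\D_\alpha$ named over $\Sigma_0$.

Keep the domains of $I$ and choose new values for the non-logical constants at random, with all choices independent. For each small type, permute the old values uniformly among its constants. For each constant of a large type $\alpha$, draw a value from a fixed strictly positive distribution on $E_\alpha$. The result is an interpretation, as one sees by replacing the constants in a term by fresh variables. Let $\mu_\varphi(\psi)$ be the chance that it satisfies $\psi$. This is a $G$-invariant probability. The finitely many constants of $\varphi$ keep their old values with positive chance, so $\mu_\varphi(\varphi)>0$.

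Fix a countable subalphabet $\Sigma_1$ with all constants of small types and infinitely many of each large type. Almost surely, each old value of a constant of $\Sigma_0$ is the new value of a constant of $\Sigma_1$. Then every member of every $E_\alpha$ is named over $\Sigma_1$. Any predicate $p$ over the whole alphabet denotes a member of some $E_{\alpha\to o}$. If $\exists p$ holds, then by the choice of $\Sigma_0$ it holds of a member of $E_\alpha$. So it has a witness among the countably many closed terms over $\Sigma_1$. By continuity of measure, $\mu_\varphi$ is Gaifman.

There are only countably many $G$-orbits of sentences, since a sentence is determined up to renaming by its shape. Choose one $\varphi$ from each orbit of live sentences, and mix the $\mu_\varphi$ with positive weights summing to $1$. The mixture is $G$-invariant and therefore Cournot. It is Gaifman because finitely many components carry all but an arbitrarily small part of the weight.
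\end{proof}

\section{Discussion}\label{sec:disc}

\paradot{Characterizations}
The Gaifman condition originates in \cite{Gai64} and was developed in \cite{SK66,GS82}. The closest earlier results are those of \cite{HLNU13}: the model-theoretic criterion in Proposition~\ref{prop:star}, a representation by mixtures, and the sufficient tree condition. That the separating complete theories can be represented by the branches of some countably branching tree is an instance of a classical fact, namely that zero-dimensional Polish spaces are closed subspaces of Baire space \cite{Kec95}. The witness tree makes this representation syntactic, so that no knowledge of liveness is needed in the flow conditions. Theorem~\ref{thm:local} shows for which alphabets a simpler answer exists.

\paradot{Computability}
Limits on the definability of priors over first-order arithmetic go back to \cite{GS82}. Sawin and Demski \cite{SD13} found an obstruction to computable approximation at the level of $\Pi_2$ sentences. Mercier, Lopez-Wild and Spiegel \cite{MLS26} show that a Gaifman probability that accepts Peano arithmetic is not arithmetically definable, and that limit-computable probabilities exist once the Gaifman condition is dropped. Logical induction \cite{GBC16} also does without that condition. For Cournot and Gaifman priors in higher-order logic, Theorems~\ref{thm:oracle} and~\ref{thm:arith} give matching upper and lower bounds, which for arithmetic lie beyond the hyperarithmetical hierarchy. The reduction follows the classical analysis of $\omega$-logic \cite{GMR58}. The additional work is to build a separating model and to make named numbers standard by a single sentence.

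\paradot{Origin of the methods}
Proposition~\ref{prop:thin} uses logical relations \cite{Sta85}. General models in which descriptions fail were constructed in \cite{And72}. Obtaining definable witnesses from definable well-orders is standard in the study of pointwise definable models \cite{HLR13}, and the forcing that supplies the well-orders is that of \cite{AHL15}. The diagonalization in Theorem~\ref{thm:local} is a Baire category argument. Independent sampling is a familiar way to obtain symmetric probabilities of the kind studied in \cite{Gai64}.

\paradot{Conclusion}
The tree characterization of Gaifman probabilities is now complete for all countable alphabets, and it includes the Cournot case. Conditions on finitely many labels suffice exactly for the tame alphabets. Theorem~\ref{thm:oracle} reduces the computation of priors to the enumeration of live sentences. We have determined the complexity of that set only for the alphabets of Theorem~\ref{thm:arith}, and leave it open for alphabets with a selection operator.

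\appendix
\section{List of Notation}
\begin{tabbing}
\hspace{3cm}\=\kill
$o,\ \imath$ \> types of truth values and of individuals\\
$\D_\alpha$ \> domain of type $\alpha$\\
$p,\ \exists p$ \> a predicate, and the sentence $\exists x.(p\,x)$\\
$\mu,\ \mu^*$ \> probability on sentences, and on interpretations\\
$\psi_v,\ \rho(v)$ \> sentence and rank of a node of the binary tree\\
$\theta_\sigma$ \> sentence of a node of the witness tree\\
$a_v,\ a_\sigma$ \> labels of a flow\\
$\nu_a$ \> the probability $\nu$ rescaled to extend the position $a$\\
$I(A)$ \> thin interpretation over the algebra $A$\\
$F(N)$ \> full interpretation over $\N$ in a model $N$ of set theory
\end{tabbing}

\end{document}
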